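\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\NAT@parse\undefined
\makeatother
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ehat}{\hat e}
\newcommand{\ox}{\overline{x}}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\oM}{\overline{M}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oL}{\overline{L}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eu}{\mathrm{e}}

\title{On the sharp worst-case convergence rates of the Kalman filter for unstabilizable linear time invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

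\begin{document}
\maketitle

\begin{abstract}
Rawlings, Quah, and M\"uller recently characterized asymptotic stability of the time-varying Kalman filter for linear time invariant systems, without giving a rate. This paper determines the best worst-case rate that can be added to their theorem. We consider systems with positive definite noise covariances, a semidefinite prior, and at most $d\geq1$ uncontrollable modes on or near the unit circle. We fix bounds on the data and on the optimal estimation cost, and we fix margins for detectability and for the remaining modes. Over this class, the worst-case nominal estimate error from time $k$ onward has exact order $\min\{1,d/k\}$. The worst-case distance of the covariance from its limit has exact order $\min\{1,d^2/k\}$. The constants do not depend on the state dimension. A fully measured chain of $d$ integrators attains both orders for every $k$, so the estimate can settle a factor of order $d$ sooner than the Riccati iteration that generates it.
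\end{abstract}

\section{Introduction, Motivation, and Literature Review}

How long does a Kalman filter need to forget a wrong initial estimate? For detectable and stabilizable systems the answer is classical: the estimate error and the covariance both converge exponentially \citep{hager,anderson}. Without stabilizability the covariance may still converge, to the strong solution of the Riccati equation \citep{desouza,callier}. \citet{rqm} pointed out that this does not settle stability of the estimator, and they gave necessary and sufficient conditions for the latter. Their proof shows that each of finitely many error trajectories tends to zero. It produces a $\mathcal{KL}$ bound but says nothing about how quickly that bound decays.

Some rates are known when there are uncontrollable modes on the unit circle. \citet{zhang} obtains exponential or polynomial rates for observable systems without process noise, and \citet{bocquet} study the collapse of singular covariances in the noise-free setting. Doubling algorithms for critical Riccati equations converge linearly with ratio at most $1/2$, under assumptions on the unimodular eigenvalues \citep{huang,chiang}. This corresponds to decay roughly like $1/k$ along $k=2^j$. These results treat one system at a time. They do not say how the settling time grows with the number of such modes, or whether it also grows with the size of the plant.

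We answer both questions for the system
\begin{equation*}
x^+=Ax+Gw \qquad y=Cx+v
\end{equation*}
with $x\in\mathbb{R}^n$, prior mean $\ox_0$, and prior covariance $\Sigma_0\geq0$. The noises are white, independent of each other and of $x(0)$, and have positive definite covariances. We absorb these covariances into $G$ and $C$, so that both equal the identity. The filter is determined by $\Sigma(0)=\Sigma_0$ and
\begin{gather*}
S(k)=C\Sigma(k)C'+I \qquad L(k)=A\Sigma(k)C'S(k)^{-1}\\
\Sigma(k+1)=GG'+A\Sigma(k)A'-L(k)S(k)L(k)'
\end{gather*}
Under nominal measurements $y(k)=CA^kx(0)$, the estimate error is $\ehat(k)=M(k)\ehat(0)$, where $\ehat(0)=x(0)-\ox_0$ and
\begin{equation*}
M(k)=F(k-1)\cdots F(0) \qquad F(k)=A-L(k)C
\end{equation*}
Write $\|\cdot\|$ for the spectral norm and define
\begin{equation*}
\alpha(k)=\sup_{j\geq k}\|M(j)\|
\end{equation*}
Every $\mathcal{KL}$ bound $|\ehat(k)|\leq\beta(|\ehat(0)|,k)$ satisfies $\beta(r,k)\geq r\alpha(k)$, so $\alpha$ is the best rate a stability theorem can assert.

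Proposition~1 of \citet{rqm} states that $\alpha(k)\to0$ if and only if two conditions hold. Condition C1 is detectability of $(A,C)$. Condition C2 is that no nonzero null vector of $\Sigma_0$ is orthogonal to the stabilizable subspace of $(A,G)$.

A uniform rate requires quantitative hypotheses. Fix $b\geq2$ and $\eta\in(0,1)$, and call a square matrix $H$ \emph{damped} if $\|H^j\|\leq b\eta^j$ for all $j\geq0$. Let $\cS_d$ be the class of data $(A,G,C,\Sigma_0)$, of any dimensions, whose four matrices have norm at most $b$ and satisfy the following.
\begin{enumerate}
\item[U1:] $A-L_\star C$ is damped for some $L_\star$ with $\|L_\star\|\leq b$.
\item[U2:] Under nominal measurements, the optimal estimation cost \eqref{eq:PT} satisfies $V_T^0\leq b|\ehat(0)|^2$ for all $T$ and $\ehat(0)$.
\item[U3:] For some $K$ with $\|K\|\leq b$, in some orthonormal basis,
\begin{equation*}
A+GK=\begin{bmatrix}A_a&A_{as}\\0&A_s+E\end{bmatrix}
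\end{equation*}
where $A_a^{-1}$ and $A_s$ are damped and $\rank E\leq d$. Either diagonal block may be absent.
\end{enumerate}

Every system satisfying C1 and C2 belongs to $\cS_d$ for some $b$ and $\eta$, with $d$ the number of its uncontrollable unit-circle modes, counted with algebraic multiplicity. Indeed, C1 gives U1, and Lemma~6 of \citet{rqm} states that C2 gives U2. For U3, let $K$ stabilize the stabilizable part. Take a real Schur form of $A+GK$ with the strictly unstable eigenvalues first and the unit-circle eigenvalues last, and put the last $d$ columns of the lower block into $E$.

Modes with poor margins may also be put into $E$, at the price of a larger $d$. With $d=n$, U3 holds for every system. We can now state the result.

\begin{proposition}[Sharp worst-case rates]
\label{prop:main}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Lower bound.} For $d\geq1$, let $N$ be the $d\times d$ upper shift matrix, and let
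\begin{equation}
A=I+\tfrac12N,\quad G=0,\quad C=I,\quad \Sigma_0=I
\label{eq:chain}
\end{equation}
This system belongs to $\cS_d$ and has $\Sigma(k)\to0$. For an absolute constant $c_0>0$ and all $k\geq1$,
\begin{align*}
\alpha(k)&\geq c_0\min\{1,d/k\}\\
\|\Sigma(k)\|&\geq\tfrac1{72}\min\{1,d^2/k\}
\end{align*}
\item[(b)] \emph{Upper bound.} There are $c>0$ and $\rho\in(0,1)$, depending only on $b$ and $\eta$, with the following property. For every $d\geq0$ and every system in $\cS_d$, the limit $\Sigma_\infty=\lim_k\Sigma(k)$ exists, and for all $k\geq1$,
\begin{align*}
\alpha(k)&\leq c\min\{1,\rho^k+d/k\}\\
\|\Sigma(k)-\Sigma_\infty\|&\leq c\min\{1,\rho^k+d^2/k\}
\end{align*}
\end{enumerate}
\end{proposition}

For $d\geq1$ the term $\rho^k$ can be absorbed, and the two parts match. To reach a small tolerance $\varepsilon$ in the worst case, the estimate needs order $d/\varepsilon$ steps and the covariance needs order $d^2/\varepsilon$ steps. Thus the two convergence questions separated by \citet{rqm} have different time scales even when both have a positive answer.

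The upper bound does not involve the spacing of the $d$ modes, the conditioning of their Jordan basis, or the number of other states. With $d=n$ it gives $\|M(k)\|\leq cn/k$ from the norm bounds, U1, and U2 alone. With $d=0$ it recovers the exponential decay announced by \citet{rqm}. We know of no earlier bound of the form in (b), or matching lower bound, for $d\geq1$.

The lower bound concerns the Kalman filter only; the observer with fixed gain $L_\star$ converges exponentially. We make no attempt to optimize the constants.

\section{Discussion of analysis tools}

Throughout, $|x|_P^2=x'Px$, and $\|\cdot\|_*$ is the nuclear norm. We write $\sigma_i$ for the $i$th largest singular value, taken to be zero if $i$ exceeds the dimension. The letter $c$ denotes constants that depend only on $b$ and $\eta$ and may change from line to line.

\begin{remark}[$Q$-functions and steady-state filters]
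The modified $Q$-function of \citet{rqm} does not determine a rate. Example~2 shows that its comparison functions can stay fixed while the settling time grows without bound. Treating the filter as a small perturbation of its limit also fails, since Example~1 shows that the error can be small long before the covariance is near its limit.
\end{remark}

\begin{remark}[Sources of the method]
We freeze the gain at time $k$ and treat the decrease of the covariance as a dissipation term. This is the fake algebraic Riccati technique of \citet{poubelle}. We then combine time invariance with a dimension count. The model for that step is the Borwein--Erd\'elyi inequality, which bounds an $n$-term exponential sum by $|f(0)|^2\leq(n/T)\int_{-T}^T|f|^2$. It is recorded in \citet[Lemma~12.5]{erdelyi}, together with endpoint inequalities of K\'os, Denisov, and Erd\'elyi that have constants of order $n^2/T$. The latter are scalar, noise-free analogues of our covariance bound with $d=n$. The steps introduced here are to run the frozen system from both ends of the horizon, and to reduce the dimension count from $n$ to order $d$.
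\end{remark}

\subsection{Optimization problems}

The filter solves the estimation problem
\begin{equation}
\begin{split}
V_T^0=\min_{\chi(0),\omega}\ &\tfrac12|\chi(0)-\ox_0|^2_{\Sigma_0^\dagger}\\
&+\tfrac12\sum_{j=0}^{T-1}\big(|\omega(j)|^2+|y(j)-C\chi(j)|^2\big)
\end{split}
\label{eq:PT}
\end{equation}
subject to $\chi^+=A\chi+G\omega$, with $\chi(0)-\ox_0$ in the range of $\Sigma_0$. The optimal $\chi(T)$ is the estimate at time $T$ \citep[Lemma~4]{rqm}. The optimal value is half the sum of the squared normalized innovations \citep{kailath}. Under nominal measurements this gives $V_T^0=\frac12|\ehat(0)|^2_{O(T)}$, where
\begin{equation*}
O(T)=\sum_{j=0}^{T-1}M(j)'C'S(j)^{-1}CM(j)
\end{equation*}
Hence U2 says that $\|O(T)\|\leq2b$ for all $T$.

We also use the dual control problem, with dynamics and stage cost
\begin{equation*}
\lambda^+=A'\lambda+C'u \qquad \ell(\lambda,u)=|G'\lambda|^2+|u|^2
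\end{equation*}
Completing the square in $u$ gives, for all $\lambda$ and $u$,
\begin{equation}
\ell(\lambda,u)+|\lambda^+|^2_{\Sigma(k)}
=|\lambda|^2_{\Sigma(k+1)}+|u+L(k)'\lambda|^2_{S(k)}
\label{eq:square}
\end{equation}
Write $\ell_i=\ell(\lambda(i),u(i))$. Dynamic programming then gives
\begin{equation}
|\lambda(0)|^2_{\Sigma(k)}=\min_u\Big(\sum_{i=0}^{k-1}\ell_i+|\lambda(k)|^2_{\Sigma_0}\Big)
\label{eq:dp}
\end{equation}

\subsection{Linear systems}

Let $\Delta(k)=\Sigma(k)-\Sigma(k+1)$. Subtract \eqref{eq:square} at $k+1$ from \eqref{eq:square} at $k$. Choosing first $u=-L(k)'\lambda$ and then $u=-L(k+1)'\lambda$ gives
\begin{align}
\Delta(k+1)&\geq F(k)\Delta(k)F(k)'\label{eq:Dlow}\\
\Delta(k+1)&\leq F(k+1)\Delta(k)F(k+1)'\label{eq:Dup}
\end{align}
In particular, $\Delta(0)\geq0$ implies $\Delta(k)\geq0$ for all $k$.

Detectability supplies a prior with this property. With $H=A-L_\star C$, define
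\begin{equation*}
\oS_0=\sum_{j\geq0}H^j(GG'+L_\star L_\star'+I)(H')^j
\end{equation*}
We call the filter started from $\oS_0$ the \emph{reference filter} and mark its quantities with a bar.

\begin{lemma}[Reference filter]
\label{lem:ref}
For a system in $\cS_d$, we have $\oS_0\geq\oD(0)\geq I$. The sequence $\oS(k)$ decreases to a limit $\Sigma_\infty$. The matrices $\oS(k)$, $\overline S(k)$, $\oL(k)$, and $\oF(k)$ have norm at most $c$, and
\begin{equation}
\oM(k)\oM(k)'\leq\oD(k)
\label{eq:MD}
\end{equation}
\end{lemma}
\begin{proof}
Since $H$ is damped, $\|\oS_0\|\leq c$. Taking $u=-L_\star'\lambda$ in \eqref{eq:square} gives
\begin{equation*}
\oS(1)\leq GG'+L_\star L_\star'+H\oS_0H'=\oS_0-I
\end{equation*}
Iterating \eqref{eq:Dlow} gives \eqref{eq:MD} and monotonicity. The norm bounds follow from $0\leq\oS(k)\leq\oS_0$ and $\overline S(k)\geq I$.
\end{proof}

The following standard formulas \citep{kailath} transfer bounds from the reference filter to the given one. A proof is included in Section~\ref{sec:proofs}.

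\begin{lemma}[Change of prior]
\label{lem:prior}
For all $k\geq0$,
\begin{gather*}
M(k)=\oM(k)\big(I+(\oS_0-\Sigma_0)O(k)\big)\\
\oS(k)-\Sigma(k)=\oM(k)(\oS_0-\Sigma_0)M(k)'
\end{gather*}
\end{lemma}

Under U2, it therefore suffices to bound $\oD(k)$.

\section{Unit-circle modes and a trace bound}

In the next two lemmas, fix $k\geq0$, assume $\Delta(0)>0$, and write
\begin{equation*}
F=F(k)\qquad B=C'S(k)^{-1/2}\qquad Y=\Delta(k)^{1/2}
\end{equation*}

\begin{lemma}[Two-sided energy inequality]
\label{lem:energy}
Every solution of $\lambda(i+1)=F'\lambda(i)+Br(i)$, $0\leq i\leq k$, satisfies
\begin{multline*}
\sum_{i=0}^k|Y\lambda(i+1)|^2-\sum_{i=0}^k|r(i)|^2\\
\leq\min\big\{|\lambda(0)|^2_{\Sigma(k+1)},\ |\lambda(k+1)|^2_{\Sigma_0}\big\}
\end{multline*}
\end{lemma}
\begin{proof}
The sequence $\lambda$ is a trajectory of the dual system with input $u(i)=S(k)^{-1/2}r(i)-L(k)'\lambda(i)$. At the fixed index $k$, \eqref{eq:square} reads
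\begin{multline*}
|Y\lambda(i+1)|^2-|r(i)|^2\\
=|\lambda(i)|^2_{\Sigma(k+1)}-|\lambda(i+1)|^2_{\Sigma(k+1)}-\ell_i
\end{multline*}
The sum over $0\leq i\leq k$ is at most
\begin{equation*}
|\lambda(0)|^2_{\Sigma(k+1)}-\sum_{i=0}^k\ell_i
\end{equation*}
The first bound follows from $\ell_i\geq0$. The second follows from \eqref{eq:dp} with horizon $k+1$.
\end{proof}

So the map from $r$ to $Y\lambda$ is a contraction whether the state is pinned to zero at the beginning or at the end. The two maps differ by a free response, which has only $n$ degrees of freedom. Taking a trace turns this into a rate.

\begin{lemma}[Trace bound]
\label{lem:trace}
We have
\begin{equation}
\|YB\|_*\leq\frac{2n}{k+1}
\label{eq:trace1}
\end{equation}
Moreover, for all integers $\nu\geq0$ and $1\leq m\leq k+1$,
\begin{multline}
\|YB\|\leq\frac{2\nu}{m}\\
+\|\Sigma_0\|^{1/2}\,\sigma_{\nu+1}(F^{k+1-m})\,\|B\|\sum_{j=0}^{m-1}\|F\|^j
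\label{eq:trace2}
\end{multline}
\end{lemma}
\begin{proof}
With $\Sigma_0$ fixed, the hypothesis $\Delta(0)>0$ survives small perturbations of $A$, and both sides of each inequality are continuous in $A$. We may therefore assume that $A$ is invertible. Then so is $F=A(I+\Sigma(k)C'C)^{-1}$.

The solutions with $\lambda(0)=0$ and with $\lambda(k+1)=0$ are, respectively,
\begin{align*}
\lambda(i+1)&=\sum_{j=0}^{i}(F')^{i-j}Br(j)\\
\lambda(i+1)&=-\sum_{j=i+1}^{k}(F')^{i-j}Br(j)
\end{align*}
By Lemma~\ref{lem:energy}, each defines a contraction from $(r(i))_{i=0}^k$ to $(Y\lambda(i+1))_{i=0}^k$. Their difference is the block matrix $D$ with
\begin{equation*}
D_{ij}=Y(F')^{i-j}B\qquad 0\leq i,j\leq k
\end{equation*}
Thus $\|D\|\leq2$. Also $\rank D\leq n$, because $D_{ij}$ is the product of $Y(F')^i$ and $(F')^{-j}B$. Every diagonal block of $D$ equals $YB$.

Choose $\Theta$ with $\|\Theta\|\leq1$ and $\tr(\Theta YB)=\|YB\|_*$. The square block matrix $(\Theta D_{ij})$ has rank at most $n$, norm at most $2$, and trace $(k+1)\|YB\|_*$. This proves \eqref{eq:trace1}.

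For \eqref{eq:trace2}, let $D_m$ consist of the blocks with $i,j<m$, and factor them as
\begin{equation*}
D_{ij}=\big[Y(F')^{i-k}\big]\,(F')^{k+1-m}\,\big[(F')^{m-1-j}B\big]
\end{equation*}
Lemma~\ref{lem:energy} with $r=0$ and $\lambda(k+1)=z$ gives
\begin{equation*}
\sum_{i=0}^k|Y(F')^{i-k}z|^2\leq|z|^2_{\Sigma_0}
\end{equation*}
Hence the block column of left factors has norm at most $\|\Sigma_0\|^{1/2}$. The block row of right factors has norm at most $\|B\|\sum_{j<m}\|F\|^j$. So $\sigma_{\nu+1}(D_m)$ is at most the last term of \eqref{eq:trace2}.

Choose unit vectors $\xi,\zeta$ with $\xi'YB\zeta=\|YB\|$. The $m\times m$ matrix $(\xi'D_{ij}\zeta)$ is a compression of $D_m$ and has trace $m\|YB\|$. Bounding this trace by the sum of the singular values gives
\begin{equation*}
m\|YB\|\leq2\nu+m\,\sigma_{\nu+1}(D_m)
\end{equation*}
which proves \eqref{eq:trace2}.
\end{proof}

To remove the state dimension, we need the powers of the frozen filter to contract all but order $d$ directions. The next lemma, proved in Section~\ref{sec:proofs}, is the only place where U3 is used.

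\begin{lemma}[Few slow directions]
\label{lem:slow}
There are an integer $q\geq1$ and $\tau\in(0,1)$, depending only on $b$ and $\eta$, such that every system in $\cS_d$ satisfies
\begin{equation*}
\sigma_{qd+1}\big(\oF(k)^l\big)\leq c\tau^l\qquad k,l\geq0
\end{equation*}
\end{lemma}

The lower bound rests on two estimates for the chain \eqref{eq:chain}. Whenever $G=0$ and $C=\Sigma_0=I$, problem \eqref{eq:PT} is a linear regression for the initial state, and
\begin{equation}
\begin{gathered}
W(k)=I+\sum_{j=0}^{k-1}(A')^jA^j\qquad M(k)=A^kW(k)^{-1}\\
\Sigma(k)=A^kW(k)^{-1}(A')^k
\end{gathered}
\label{eq:W}
\end{equation}

\begin{lemma}[Chain of integrators]
\label{lem:chain}
For the system \eqref{eq:chain}, $W(k)^{-1}\to0$ and $\Sigma(k)\to0$. Moreover,
\begin{align}
\tr W(k)^{-1}&\geq\frac{d^2}{4000\,k}&&k\geq d\label{eq:trW}\\
\|\Sigma(k)\|&\geq\tfrac1{72}\min\{1,d^2/k\}&&k\geq1\label{eq:Slow}
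\end{align}
\end{lemma}

This lemma is also proved in Section~\ref{sec:proofs}. We turn to the main result and begin with part (b), because part (a) uses one of its intermediate estimates.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Let $Y(k)=\oD(k)^{1/2}$. We first bound $CY(k)$, then $Y(k)$, and then the quantities in the statement.

Apply Lemma~\ref{lem:trace} to the reference filter. Since $CY(k)=\overline S(k)^{1/2}(Y(k)B)'$, inequality \eqref{eq:trace1} gives
\begin{equation}
\|CY(k)\|_*\leq\frac{cn}{k+1}
\label{eq:CY1}
\end{equation}
Let $\gamma\geq2$ be a bound for $\|\oF(k)\|$ from Lemma~\ref{lem:ref}. Choose $\theta\in(0,1]$ with $(\gamma/\tau)^\theta\leq\tau^{-1/2}$. In \eqref{eq:trace2}, take $\nu=qd$ and $m=\lceil\theta(k+1)\rceil$. By Lemma~\ref{lem:slow}, the last term there is at most
\begin{equation*}
c\,\tau^{k+1}(\gamma/\tau)^m\leq c\,(\gamma/\tau)\,\tau^{(k+1)/2}
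\end{equation*}
Therefore
\begin{equation}
\|CY(k)\|\leq c\Big(\tau^{k/2}+\frac d{k+1}\Big)
\label{eq:CY2}
\end{equation}

Next we use detectability. By \eqref{eq:Dup} and Fact~1 of Section~\ref{sec:proofs}, there is a contraction $\Theta(k)$ with
\begin{align*}
Y(k+1)&=\oF(k+1)Y(k)\Theta(k)\\
&=\big(HY(k)+(L_\star-\oL(k+1))CY(k)\big)\Theta(k)
\end{align*}
Iterate this relation. Since $H$ is damped, we obtain, in either the spectral or the nuclear norm,
\begin{equation*}
\|Y(k)\|_\bullet\leq b\eta^k\|Y(0)\|_\bullet+c\sum_{j=0}^{k-1}\eta^{k-1-j}\|CY(j)\|_\bullet
\end{equation*}
We have $\|Y(0)\|\leq c$ and $\|Y(0)\|_*\leq cn$. The inequality $k+1\leq(j+1)(k-j+1)$ gives
\begin{equation*}
\sum_{j=0}^{k-1}\frac{\eta^{k-1-j}}{j+1}\leq\frac c{k+1}
\end{equation*}
Fix $\rho$ with $\max\{\eta,\sqrt\tau\}<\rho<1$. Then \eqref{eq:CY1}, \eqref{eq:CY2}, and $\oD(k)\leq\oS_0$ yield
\begin{equation}
\begin{aligned}
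\|Y(k)\|&\leq c\min\Big\{1,\rho^k+\frac d{k+1}\Big\}\\
\|Y(k)\|_*&\leq\frac{cn}{k+1}
\end{aligned}
\label{eq:Y}
\end{equation}

Finally we return to the given prior. By \eqref{eq:MD} and Fact~1, $\|\oM(k)\|_\bullet\leq\|Y(k)\|_\bullet$. Lemma~\ref{lem:prior} and U2 then give $\|M(k)\|_\bullet\leq c\|Y(k)\|_\bullet$. The right sides of \eqref{eq:Y} are nonincreasing in $k$, so the bound on $\alpha(k)$ follows. We also record that
\begin{equation}
\|M(k)\|_*\leq\frac{cn}{k+1}
\label{eq:Mnuc}
\end{equation}
For the covariance, Lemma~\ref{lem:prior} and $\oS(k)-\Sigma_\infty=\sum_{j\geq k}Y(j)^2$ give
\begin{align*}
\|\Sigma(k)-\Sigma_\infty\|&\leq c\|Y(k)\|^2+\|\oS(k)-\Sigma_\infty\|\\
&\leq c\sum_{j\geq k}\|Y(j)\|^2\leq c\big(\rho^{2k}+d^2/k\big)
\end{align*}
The first line is also at most $c$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
The chain has $\|A\|\leq3/2$. It satisfies U1 with $L_\star=A$. It satisfies U2 because the true trajectory has cost $\frac12|\ehat(0)|^2$. It satisfies U3 with no block $A_a$, with $A_s=0$, and with $E=A$. So it lies in $\cS_d$ for every $b\geq2$ and $\eta\in(0,1)$. The claims about $\Sigma(k)$ are in Lemma~\ref{lem:chain}.

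For the estimate error, the matrix inversion lemma and \eqref{eq:W} give
\begin{equation*}
W(j)^{-1}-W(j+1)^{-1}=M(j)'S(j)^{-1}M(j)
\end{equation*}
Take traces and sum over $j\geq k$, using $S(j)\geq I$ and $W(j)^{-1}\to0$. For $k\geq d$, \eqref{eq:trW} gives
\begin{equation*}
\frac{d^2}{4000\,k}\leq\sum_{j\geq k}\|M(j)\|\,\|M(j)\|_*
\end{equation*}
By \eqref{eq:Mnuc} with $b=2$, $\eta=1/2$, and $n=d$, there is an absolute constant $c_*$ with
\begin{equation*}
\|M(j)\|\leq\|M(j)\|_*\leq\frac{c_*d}{j+1}
\end{equation*}
Fix an integer $\kappa\geq\max\{2,8000c_*^2\}$. The terms with $j\geq\kappa k$ sum to at most $c_*^2d^2/(\kappa k)\leq d^2/(8000k)$. The remaining terms sum to at most $\alpha(k)\,c_*d\log\kappa$. Hence
\begin{equation*}
\alpha(k)\geq\frac1{8000\,c_*\log\kappa}\cdot\frac dk\qquad k\geq d
\end{equation*}
For $k<d$, use $\alpha(k)\geq\alpha(d)$.
\end{proof}

\section{Examples}

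\subsection*{Example 1: The estimate settles before the covariance}

For the chain \eqref{eq:chain} at time $k=d^2$, Proposition~\ref{prop:main} gives
\begin{equation*}
\alpha(k)\leq c/d\qquad\|\Sigma(k)-\Sigma_\infty\|\geq1/72
\end{equation*}
For large $d$, the initial error has been almost entirely forgotten while the covariance is still a fixed distance from its limit.

The leading constants for fixed $d$ and $k\to\infty$ can be computed. Let $\Lambda_k$ be diagonal with entries $(k/2)^m/m!$, $0\leq m<d$. Uniformly in $j\leq k$, the first row of $A^j\Lambda_k^{-1}$ is $((j/k)^m)_m+O(1/k)$, and its other rows are $O(1/k)$. So $k^{-1}\Lambda_k^{-1}W(k)\Lambda_k^{-1}$ tends to the Gram matrix of the monomials on $[0,1]$. The inverse Gram matrix represents the reproducing kernel of the polynomials of degree less than $d$. In the Legendre basis, that kernel has the value $\sum_{m<d}(-1)^m(2m+1)$ at $(1,0)$ and $\sum_{m<d}(2m+1)$ at $(1,1)$. Therefore
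\begin{equation*}
kM(k)\to(-1)^{d-1}d\,e_1e_1'\qquad k\Sigma(k)\to d^2e_1e_1'
\end{equation*}
where $e_1$ is the first unit vector. The second limit is the familiar endpoint variance of a polynomial least squares fit \citep{morrison}.

\subsection*{Example 2: Linearity and a modified $Q$-function give no rate}

For the chain, the smoothing error is $e(j\mid k)=A^jW(k)^{-1}\ehat(0)$. Let $V^0(j\mid k)$ be the cost that the horizon-$k$ optimizer accumulates before stage $j$, and let $V^0_\infty=\lim_TV_T^0$. Following \citet{rqm}, set
\begin{equation*}
Q(j\mid k)=V_\infty^0-V^0(j\mid k)+\tfrac18|e(j\mid k)|^2
\end{equation*}
Since $\|A\|\leq3/2$, $W(k)\geq I$, and $V^0_\infty\leq\frac12|\ehat(0)|^2$,
\begin{gather*}
Q(0\mid k)\leq|\ehat(0)|^2\qquad Q(j\mid k)\geq\tfrac18|e(j\mid k)|^2\\
Q(j+1\mid k)\leq Q(j\mid k)-\tfrac14|e(j\mid k)|^2
\end{gather*}
This is a modified $Q$-function whose comparison functions do not depend on $d$. Yet $\alpha(d)\geq c_0$.

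Now take the Hilbert space direct sum of the chains over all $d\geq1$. Its least squares estimator is linear and satisfies the same three inequalities. By Proposition~\ref{prop:main}(b) and dominated convergence, its error operators are uniformly bounded and every error trajectory tends to zero. By part (a), $\alpha(k)\geq c_0$ for all $k$, so no $\mathcal{KL}$ bound exists. The passage from classical to $\mathcal{KL}$ stability in \citet{rqm} thus uses finite dimension in an essential way.

\subsection*{Example 3: Margins and time invariance are needed}

Let $a_i=1/2$ for $i<m$ and $a_i=2$ for $i\geq m$. On $\mathbb{R}^{2m+1}$ with orthonormal basis $e_0,\ldots,e_{2m}$, let $Ae_i=a_ie_{i+1}$ for $i<2m$ and $Ae_{2m}=0$. Take $G=0$ and $C=\Sigma_0=I$. The norm bounds, U1, and U2 hold with $b=2$. Since $A$ is nilpotent, there are no unstabilizable modes. Nevertheless $W(k)$ is diagonal, and \eqref{eq:W} gives
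\begin{equation*}
|M(2m)e_0|=\Big(1+\sum_{j<2m}|A^je_0|^2\Big)^{-1}\geq\frac38
\end{equation*}
for every $m$. So U3 cannot be replaced by a count of eigenvalues.

The scalar system $x(i+1)=a_ix(i)$ with $C=\Sigma_0=1$ has the same error at time $2m$. A single switch in the dynamics therefore rules out any rate that depends only on $n$, $b$, and $\eta$.

\section{Conclusions}

The stability theorem of \citet{rqm} can be made quantitative, and the resulting orders cannot be improved. Over the class $\cS_d$ with $d\geq1$, the worst-case nominal error has order $\min\{1,d/k\}$ and the worst-case covariance error has order $\min\{1,d^2/k\}$, whatever the state dimension. One chain of integrators attains both.

The argument is confined to linear time invariant systems and nominal measurements. The best dependence of the constants on $b$ and $\eta$ remains open.

\section{Proofs}
\label{sec:proofs}

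We use four standard facts.
\begin{enumerate}
\item If $XX'\leq ZZ'$, then $X=Z\Theta$ for some $\Theta$ with $\|\Theta\|\leq1$. This is Douglas's lemma; one may take $\Theta=Z^\dagger X$.

\item For $n\times n$ matrices and $\nu\leq n$, Horn's inequality \citep[Theorem~3.3.4]{horn} states that
\begin{equation*}
\prod_{i\leq\nu}\sigma_i(XZ)\leq\prod_{i\leq\nu}\sigma_i(X)\sigma_i(Z)
\end{equation*}

\item If $J$ is damped, then $\Pi=\sum_{j\geq0}J^j(J')^j$ satisfies $I\leq\Pi\leq cI$, and for all $\mu$ and $\delta$,
\begin{equation*}
|J'\mu+\delta|_\Pi^2\leq|\mu|_\Pi^2-\tfrac12|\mu|^2+c|\delta|^2
\end{equation*}
This follows from $|J'\mu|^2_\Pi=|\mu|^2_\Pi-|\mu|^2$ and Young's inequality with parameter $1/(2\|\Pi\|)$.

\item On the polynomials of degree less than $\nu$, with the norm of $L^2[0,k]$, differentiation has operator norm at most $\nu^2/k$. Some such polynomial $p$ of norm one has $p(k)^2=\nu^2/k$. To see this, note that the orthonormal Legendre polynomials $\phi_m$ on $[0,k]$ satisfy
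\begin{align*}
\|\dot\phi_m\|^2&=2m(m+1)(2m+1)/k^2\\
\phi_m(k)^2&=(2m+1)/k
\end{align*}
The sums over $m<\nu$ are $\nu^2(\nu^2-1)/k^2$ and $\nu^2/k$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Suppress the index $k$. We have
\begin{equation*}
A=F(I+\Sigma C'C)=\oF(I+\oS C'C)
\end{equation*}
The Riccati updates can be written as $\oS^+=GG'+\oF\,\oS A'$ and $\Sigma^+=GG'+A\Sigma F'$. Substituting for $A$ gives
\begin{equation*}
\oS^+-\Sigma^+=\oF(\oS-\Sigma)F'
\end{equation*}
The second formula of the lemma follows by induction.

The two expressions for $A$ also give
\begin{equation*}
F=\oF\big(I+(\oS-\Sigma)C'S^{-1}C\big)
\end{equation*}
Multiplying by $M$ and using the second formula, we get
\begin{equation*}
M^+=\oF M+\oM^+(\oS_0-\Sigma_0)M'C'S^{-1}CM
\end{equation*}
The first formula now follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
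Work in the basis of U3 and partition $\lambda=(\lambda_a,\lambda_s)$. Put $\delta=C'u-K'G'\lambda$, so that $|\delta|^2\leq c\,\ell(\lambda,u)$. The dual dynamics become
\begin{align*}
\lambda_a^+&=A_a'\lambda_a+\delta_a\\
\lambda_s^+&=A_s'\lambda_s+E'\lambda_s+A_{as}'\lambda_a+\delta_s
\end{align*}

We first show that the covariance dominates $\lambda_a$. Along any dual trajectory,
\begin{equation*}
\lambda_a(0)=(A_a')^{-k}\lambda_a(k)-\sum_{i<k}(A_a')^{-i-1}\delta_a(i)
\end{equation*}
Since $A_a^{-1}$ is damped, the Cauchy--Schwarz inequality gives $|\lambda_a(0)|^2\leq c(|\lambda(k)|^2+\sum_{i<k}\ell_i)$. By \eqref{eq:dp} and $\oS_0\geq I$,
\begin{equation}
|\lambda_a|^2\leq c|\lambda|^2_{\oS(k)}\qquad\text{for all }\lambda\text{ and }k
\label{eq:coercive}
\end{equation}

Now fix $k$ and take $u=-\oL(k)'\lambda$, so that $\lambda^+=\oF(k)'\lambda$. Write $\ell=\ell(\lambda,u)$. If $E'\lambda_s=0$, then
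\begin{align*}
|\lambda_s^+|^2_{\Pi_s}&\leq|\lambda_s|^2_{\Pi_s}-\tfrac12|\lambda_s|^2+c(|\lambda_a|^2+\ell)\\
-|\lambda_a^+|^2_{\Pi_a}&\leq-|\lambda_a|^2_{\Pi_a}-\tfrac12|\lambda_a|^2+c\ell\\
|\lambda^+|^2_{\oS(k)}&\leq|\lambda|^2_{\oS(k)}-\ell
\end{align*}
The first line is Fact~3 with $J=A_s$ and $\Pi_s=\Pi$. The second is Fact~3 with $J=A_a^{-1}$, $\mu=\lambda_a^+$, and $\Pi_a=\Pi-\frac12I$. The third follows from \eqref{eq:square} and $\oS(k+1)\leq\oS(k)$.

Define the symmetric matrix $\Omega$ by
\begin{equation*}
|\lambda|_\Omega^2=|\lambda_s|^2_{\Pi_s}-c_1|\lambda_a|^2_{\Pi_a}+c_2|\lambda|^2_{\oS(k)}
\end{equation*}
and add the three inequalities with weights $1$, $c_1$, and $c_2$. Choose $c_1$ so that the resulting coefficient of $|\lambda_a|^2$ is at most $-\frac12$. Then choose $c_2$ so large that the coefficient of $\ell$ is nonpositive and, by \eqref{eq:coercive}, $\Omega\geq I$. We obtain $I\leq\Omega\leq c_3I$, with $c_3$ depending only on $b$ and $\eta$, and
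\begin{equation*}
|\oF(k)'\lambda|_\Omega^2\leq|\lambda|_\Omega^2-\tfrac12|\lambda|^2\leq\tau^4|\lambda|^2_\Omega
\end{equation*}
whenever $E'\lambda_s=0$. Here $\tau^4=1-1/(2c_3)$.

The condition $E'\lambda_s=0$ defines a subspace of codimension at most $d$. So $X=\Omega^{1/2}\oF(k)'\Omega^{-1/2}$ satisfies $\sigma_{d+1}(X)\leq\tau^2$. Also $\|X\|\leq c_4$ for some $c_4\geq1$ depending only on $b$ and $\eta$.

Choose $q$ with $(c_4/\tau^2)^{1/q}\leq1/\tau$, and let $\nu=qd+1$. If $\nu>n$, there is nothing to prove. Otherwise Fact~2 gives
\begin{equation*}
\sigma_\nu(X^l)\leq\big(c_4^d\,\tau^{2(\nu-d)}\big)^{l/\nu}
=\big(\tau^2(c_4/\tau^2)^{d/\nu}\big)^l\leq\tau^l
\end{equation*}
Undoing the similarity costs a factor of at most $\sqrt{c_3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{Limits.} For $x\neq0$, the last nonzero coordinate of $A^jx$ is the same for all integers $j$. So the increasing sequences $x'W(k)x$ and $\sum_{j=1}^k|A^{-j}x|^2$ diverge, and by compactness they diverge uniformly on the unit sphere. The second is a lower bound for $x'\Sigma(k)^{-1}x$ by \eqref{eq:W}. Hence $W(k)^{-1}\to0$ and $\Sigma(k)\to0$.

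\emph{Proof of \eqref{eq:trW}.} We estimate $\det W(k)$ from both sides and compare its growth with $\tr W(k)^{-1}$.

Let $k\geq d$, $j<k$, and $0\leq m<d$. Column $m+1$ of $A^j$ has norm at most
\begin{equation*}
\sum_{i\leq m}\binom ji\leq\sum_{i\leq m}\frac{k^i}{i!}\leq(k/d)^m\eu^d
\end{equation*}
So diagonal entry $m+1$ of $W(k)$ is at most
\begin{equation*}
2k(k/d)^{2m}\eu^{2d}\leq\eu^{3d}(k/d)^{2m+1}
\end{equation*}
Hadamard's inequality gives
\begin{equation}
\det W(k)\leq(\eu^3k/d)^{d^2}\qquad k\geq d
\label{eq:detup}
\end{equation}

For a lower bound, keep only the first row $(2^{-m}\binom jm)_{m<d}$ of each $A^j$. The Cauchy--Binet and Vandermonde formulas give
\begin{equation*}
\det W(k)\geq\sum_{0\leq j_0<\cdots<j_{d-1}<k}\ \prod_{i<m}\Big(\frac{j_m-j_i}{2(m-i)}\Big)^2
\end{equation*}
Let $k\geq2d$ and $h=\lfloor k/(2d)\rfloor\geq k/(4d)$. There are $h^d$ tuples with $2ih\leq j_i<(2i+1)h$ for all $i$, and each has $j_m-j_i\geq(m-i)h$. Therefore, for $k\geq2d$,
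\begin{equation}
\det W(k)\geq h^d(h/2)^{d(d-1)}\geq\big(k/(8d)\big)^{d^2}
\label{eq:detlow}
\end{equation}
Since $500>8\eu^4$, \eqref{eq:detup} and \eqref{eq:detlow} imply, for $k\geq d$,
\begin{equation}
\log\det W(500k)-\log\det W(k)\geq d^2
\label{eq:detgrow}
\end{equation}

On the other hand, $W(j+1)\leq A'W(j)A+2I$, $\det A=1$, and $\|A^{-1}\|\leq2$. Hence
\begin{align*}
\log\frac{\det W(j+1)}{\det W(j)}
&\leq2\tr\big(A^{-1}W(j)^{-1}(A')^{-1}\big)\\
&\leq8\tr W(j)^{-1}
\end{align*}
The last expression is nonincreasing in $j$. Summing over $k\leq j<500k$ and using \eqref{eq:detgrow} gives \eqref{eq:trW}.

\emph{Proof of \eqref{eq:Slow}.} By \eqref{eq:W}, every nonzero trajectory $x(j)=A^jx(0)$ satisfies
\begin{equation}
\|\Sigma(k)\|\geq\frac{|x(k)|^2}{|x(0)|^2+\sum_{j<k}|x(j)|^2}
\label{eq:ratio}
\end{equation}
For $k\leq3$, the constant trajectory $e_1$ gives $\|\Sigma(k)\|\geq1/4$.

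For $k\geq4$, let $\nu=\min\{d,\lfloor\sqrt k/2\rfloor\}$, so that
\begin{equation*}
\tfrac1{16}\min\{1,d^2/k\}\leq\nu^2/k\leq\tfrac14
\end{equation*}
On the space in Fact~4, the derivative $\partial$ has norm at most $1/4$. The forward difference $\nabla=\eu^{\partial}-I$ therefore satisfies $\|2\nabla\|^2\leq4(\eu^{1/4}-1)^2<1/3$. Every $f$ in that space also satisfies
\begin{equation*}
\sum_{j<k}f(j)^2\leq\int_0^k\big(f^2+2|f\dot f|\big)\,dt\leq\tfrac32\|f\|^2
\end{equation*}
Take $p$ as in Fact~4, and set $x_i(j)=((2\nabla)^{i-1}p)(j)$ for $1\leq i\leq d$. Since $\deg p<d$, this is a trajectory of \eqref{eq:chain}. It has $|x(k)|^2\geq\nu^2/k$ and
\begin{equation*}
\sum_{j<k}|x(j)|^2\leq\frac32\sum_{i\geq0}3^{-i}=\frac94
\end{equation*}
The denominator in \eqref{eq:ratio} is thus at most $9/2$. So $\|\Sigma(k)\|\geq2\nu^2/(9k)$, which gives \eqref{eq:Slow}.
\end{proof}

\end{document}
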